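\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dyn}{\mathrm{dyn}}

\title{THINNs: A Short Proof of the A Posteriori Entropy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Thermodynamically informed neural networks (THINNs), due to Castro and Gess, are trained on the large deviations rate function of a particle system. The main error estimate for this method bounds the relative entropy and the relative Fisher information between the network and the solution of the heat equation by the loss. We show that this is the usual energy estimate for the heat equation, written for the pair (network, solution) in the Hessian metric of the relative entropy density. The proof takes one integration by parts, Young's inequality and a mollification, and it needs fewer hypotheses than the original. The same computation covers non-periodic networks and the viscous Burgers equation, where it removes the need for a separate $L^2$-stability estimate.
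\end{abstract}

\tableofcontents

\section{Introduction}

Thermodynamically informed neural networks (THINNs) were proposed by Castro and Gess \cite{CG} for PDEs that are hydrodynamic limits of particle systems. In this method a candidate solution is penalized according to how unlikely the particles are to follow it. The resulting loss measures the residual in a weak norm that depends on the candidate itself, so one has to prove that a small loss forces a small error.

More precisely, let $\rho$ solve $\partial_t\rho=\nu\Delta\rho$ on the torus $\Td$, regarded as the limit of the symmetric simple exclusion process (SSEP), and let $u=\rho^\theta$ be an approximation with values in $(0,1)$. With $\Phi(a)=a(1-a)$, the dynamical part of the loss is
\begin{align}\label{eq:rate}
 \ca{I}_{\dyn}(u)=\frac12\inf\Big\{\int_0^T\!\!\int_{\Td}|g|^2\,dx\,dt\;:\;
 \partial_tu=\nu\Delta u-\nabla\cdot\big(\Phi(u)^{1/2}g\big)\Big\}.
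\end{align}
The main estimate of Castro and Gess \cite[Theorem 4.1]{CG}, on which their other entropy estimates are modelled, reads
\begin{align}\label{eq:main-intro}
 \ca{H}^s(u(T)|\rho(T))+\frac\nu2\int_0^T\ca{F}^s(u|\rho)\,dt
 \le \ca{H}^s(u(0)|\rho(0))+\nu^{-1}\ca{I}_{\dyn}(u).
\end{align}
Here $\ca{H}^s$ and $\ca{F}^s$ are the relative entropy and the relative Fisher information, each summed over particles and holes.

The purpose of this note is to give a simpler proof of \eqref{eq:main-intro}. It rests on one observation. The density $h(u,\rho)$ of $\ca{H}^s$ is convex in the \emph{pair} $U=(u,\rho)$, and the Fisher information and the cost $|g|^2$ are values of the same quadratic form, the Hessian of $h$. The first is its value on $\nabla U$, and the second is its value on the flux that drives $U$. Testing the equation for $U$ with $Dh(U)$ therefore produces both in their final form.

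The proof in \cite{CG} instead differentiates four integrals separately, reassembles the resulting terms into two squares, and estimates particles and holes one at a time. For non-periodic networks this leaves fourteen boundary integrals, which here are a single one. For Burgers' equation it leaves eight transport terms and calls on a separate $L^2$-stability estimate. Here we evaluate the Hessian once more and apply Gr\"onwall's lemma.

Section~\ref{sec:derivation} contains the computation. In Section~\ref{sec:analysis} we deduce \eqref{eq:main-intro} as Theorem~\ref{thm:heat}, whose proof uses only Section~\ref{sec:derivation}. The rest of the note treats the variants. We recover the non-periodic heat estimate and the periodic Burgers estimate \cite[Theorems 4.2 and 4.5]{CG}. We obtain the non-periodic Burgers estimate \cite[Theorem 4.6]{CG} with an exponential factor in front of the dynamical loss. Such a factor arises in the proof given there but is missing from the statement, and Appendix~\ref{sec:example} shows that it cannot simply be omitted. We do not consider the Navier--Stokes estimate of \cite{CG}, which is an $L^2$ bound and involves no relative entropy.

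\subsection{Review of the literature}

The estimates reproved here belong to \cite{CG}, and the tools are classical. Our contribution is to express dissipation, loss and transport through one quadratic form.

\subsubsection*{Relative entropy and rate functions}

In \cite{BRS}, Bogachev, R\"ockner and Shaposhnikov bound the relative entropy between solutions of two Fokker--Planck equations by a quadratic distance between their coefficients. In \cite{DLPSS}, Duong, Lamacz, Peletier, Schlichting and Sharma state such a bound in terms of the rate function of independent diffusions. The version that retains the Fisher information is called the FIR inequality. Hilder, Peletier, Sharma and Tse \cite{HPST} extend it to jump processes, by inserting a multiple of the logarithm of the density ratio into the variational formula for the rate function.

These are the closest earlier results. Since $1/u+1/(1-u)=1/\Phi(u)$, the estimate \eqref{eq:main-intro} can be viewed as the sum of an FIR inequality for particles and one for holes, so we claim no novelty for its form or its constant. Quoting the FIR inequality would only move the work into its proof, and we do not use it.

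\subsubsection*{Convex functions of several solutions}

Testing a viscous system with the gradient of a convex entropy, so that the Hessian appears as dissipation, is standard for conservation laws; see Friedrichs and Lax \cite{FL}. For the heat equation, Bennett and Bez \cite{BB} generate monotone quantities by composing several solutions with one concave function. Proposition~\ref{prop:energy} is this computation with a forcing term. Smoothing a path by convolution, and controlling its cost by convexity, is familiar from the large deviations theory of the SSEP \cite[Chapter 10]{KL}.

\section{Derivation of the entropy inequality}\label{sec:derivation}

Fix $\nu,T>0$ and let $\Td=\R^d/\mathbb{Z}^d$. For $a,b\in(0,1)$ set
\[
 h(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ \ge0 .
\]
The functionals in \eqref{eq:main-intro} are
\[
 \ca{H}^s(u|\rho)=\int h(u,\rho)\,dx,\qquad
 \ca{F}^s(u|\rho)=\int u\Big|\nabla\log\frac u\rho\Big|^2+(1-u)\Big|\nabla\log\frac{1-u}{1-\rho}\Big|^2dx,
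\]
where $\nabla\log v$ means $\nabla v/v$. For a time-dependent pair $U=(u,\rho)$ we write
\[
 \ca{E}_U(t)=\ca{H}^s(u(t)|\rho(t))+\frac\nu2\int_0^t\ca{F}^s(u|\rho)\,ds .
\]
Its initial value $\ca{I}_0=\ca{E}_U(0)$ is the static part of the loss.

\textbf{The Hessian metric:} The second derivatives of $a\log(a/b)$ are $1/a$, $-1/b$ and $a/b^2$. Hence the Hessian of $h$ at $(a,b)$, evaluated on $(\xi,\eta)\in\R^d\times\R^d$ and summed over the $d$ coordinates, is
\begin{align}\label{eq:hessian}
 |(\xi,\eta)|_{(a,b)}^2:=a\Big|\frac\xi a-\frac\eta b\Big|^2+(1-a)\Big|\frac{\xi}{1-a}-\frac{\eta}{1-b}\Big|^2 .
\end{align}
This form is nonnegative, so $h$ is convex. We denote the associated bilinear form by $\langle\cdot,\cdot\rangle_{(a,b)}$. From \eqref{eq:hessian} we read off
\begin{align}\label{eq:two-values}
 \int|\nabla U|_U^2\,dx=\ca{F}^s(u|\rho),\qquad |(\xi,0)|_U^2=\frac{|\xi|^2}{\Phi(u)} .
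\end{align}

\textbf{The energy estimate:} Consider the heat equation for the pair, driven by a flux $J\in L^2$ with values in $\R^d\times\R^d$:
\begin{align}\label{eq:system}
 \partial_tU=\nu\Delta U-\nabla\cdot J .
\end{align}
Equations of this type, including the one in \eqref{eq:rate}, are understood weakly. That is, componentwise,
\begin{align}\label{eq:weak}
 \int\big(U(t)-U(0)\big)\varphi\,dx=\int_0^t\!\!\int(J-\nu\nabla U)\cdot\nabla\varphi\,dx\,ds
 \qquad\text{for all }t\in[0,T],\ \varphi\in C^\infty(\Td).
\end{align}

\begin{prop}\label{prop:energy}
Let $U\in H^1((0,T)\times\Td)^2$ solve \eqref{eq:system} and take values in a compact subset of $(0,1)^2$. Then, for all $t\in[0,T]$,
\begin{align}\label{eq:energy}
 \ca{E}_U(t)\le\ca{E}_U(0)+\frac1{2\nu}\int_0^t\!\!\int|J|_U^2\,dx\,ds .
\end{align}
\end{prop}
\begin{proof}
Test \eqref{eq:system} with $Dh(U)$ and apply Young's inequality:
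\begin{align}\label{eq:computation}
 \frac{d}{dt}\int h(U)\,dx=\int\langle J-\nu\nabla U,\nabla U\rangle_U\,dx
 \le\frac1{2\nu}\int|J|_U^2\,dx-\frac\nu2\int|\nabla U|_U^2\,dx .
\end{align}
Now integrate in time and use the first identity in \eqref{eq:two-values}.
\end{proof}

For smooth $u$ and $\rho$ this already proves \eqref{eq:main-intro}, because the flux is $J=(\Phi(u)^{1/2}g,0)$ and $|J|_U^2=|g|^2$.

\section{Approximation error and a posteriori analysis}\label{sec:analysis}

For each equation we treat periodic approximations first and networks on the cube second. The parametrization by $\theta$ plays no role. We write $L^2_TH^k$ for $L^2(0,T;H^k)$, and we call a function $[0,T]\times\Td\to(0,1)$ a \emph{periodic profile} if it belongs to $L^2_TH^1(\Td)$. An infimum over the empty set is $+\infty$.

\subsection{Heat equation and SSEP}

\begin{theorem}\label{thm:heat}
Let $u$ and $\rho$ be periodic profiles with $\partial_t\rho=\nu\Delta\rho$. Then, for all $t\in[0,T]$,
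\[
 \ca{H}^s(u(t)|\rho(t))+\frac\nu2\int_0^t\ca{F}^s(u|\rho)\,ds\le\ca{I}_0+\nu^{-1}\ca{I}_{\dyn}(u).
\]
\end{theorem}
\begin{proof}
Let $g\in L^2$ be admissible in \eqref{eq:rate} and put $j=\Phi(u)^{1/2}g$. Let $P_\eps=e^{\eps\Delta}$ and write $v_\eps=P_\eps v$. Then $U_\eps$ solves \eqref{eq:system} with flux $(j_\eps,0)$. Taking the heat kernel as $\varphi$ in \eqref{eq:weak} shows that $U_\eps$ lies in $H^1((0,T)\times\Td)^2$ and is continuous on $[0,T]\times\Td$. In particular, its range is a compact subset of $(0,1)^2$.

Since $h$ is convex and $\Phi$ is concave, the inequalities of Jensen and Cauchy--Schwarz give
\begin{align}\label{eq:jensen}
 h(U_\eps)\le P_\eps h(U),\qquad
 |j_\eps|^2\le P_\eps\Phi(u)\,P_\eps|g|^2\le\Phi(u_\eps)\,P_\eps|g|^2 .
\end{align}
As $P_\eps$ preserves integrals, \eqref{eq:energy} and \eqref{eq:two-values} yield $\ca{E}_{U_\eps}(t)\le\ca{I}_0+\frac1{2\nu}\|g\|_{L^2}^2$. Along a sequence $\eps\to0$, the functions $U_\eps(t)$, $U_\eps$ and $\nabla U_\eps$ converge almost everywhere to $U(t)$, $U$ and $\nabla U$. By Fatou's lemma the same bound holds for $\ca{E}_U(t)$. Finally, take the infimum over $g$.
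\end{proof}

\begin{remark}
Theorem~\ref{thm:heat} contains \cite[Theorem 4.1]{CG}. There $0<u<1$ and $\log u\in L^2_TH^1$, so $u$ is a periodic profile, and $\rho$ is one by the maximum principle. We need neither the uniform bounds $\delta\le\rho(0)\le1-\delta$ nor the assumptions on the Fisher information of $u$ and $\rho$. The rate function appears in \cite{CG} both with and without the factor $\frac12$. We have chosen the smaller version, so the theorem covers both.
\end{remark}

\begin{remark}
The constant $\nu^{-1}$ is optimal. Let $\rho\equiv\frac12$, and let $u$ be smooth, nonconstant and independent of time. Then $g=\nu\Phi(u)^{-1/2}\nabla u$ is admissible and $\frac1{2\nu}\|g\|_{L^2}^2=\frac\nu2\int_0^T\ca{F}^s\,dt$, so equality holds at $t=T$.
\end{remark}

We turn to non-periodic networks on $Q_d=[0,1]^d$. To prepare for Burgers' equation we include a transport term $f$, where either $f=0$, or $d=1$ and $f=\Phi$. We make the following assumptions.
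\begin{itemize}
\item[(A1)] $\rho\in L^2_TH^2(\Td)$ solves $\partial_t\rho=\nu\Delta\rho-\nabla\cdot f(\rho)$, and $\delta\le\rho\le1-\delta$ for some $\delta>0$.
\item[(A2)] $u\colon[0,T]\times Q_d\to[0,1]$ and $r\colon[0,T]\times Q_d\to\R^d$ are continuous, $u\in L^2_TH^2(Q_d)$, and $\log u,\ \log(1-u)\in L^2_TH^1(Q_d)$.
\end{itemize}
In \cite{CG} one has $u=-\nabla\cdot w$ and $r=\partial_tw-\nu\Delta w-f(u)$ for a potential $w\in C^{1,2}$. The integrability in (A2) only says that the norms in the estimates of \cite{CG} are finite.

The loss is now $I_{\dyn}(u)=\frac12\inf\|g\|_{L^2}^2$, where the infimum runs over controls whose flux $\Phi(u)^{1/2}g$ has normal component $r\cdot\vec n$ on $\partial Q_d$. In weak form, with $q=\nu\nabla u-f(u)-r$, this means that
\begin{align}\label{eq:weak-cube}
 \int_{Q_d}\big(u(t)-u(0)\big)\varphi
 =\int_0^t\!\!\int_{Q_d}\big(f(u)+\Phi(u)^{1/2}g-\nu\nabla u\big)\cdot\nabla\varphi
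 +\int_0^t\!\!\int_{\partial Q_d}\varphi\,q\cdot\vec n
\end{align}
for all $t\in[0,T]$ and $\varphi\in C^\infty(Q_d)$. The solution $\rho$ satisfies the same identity with $g=0$ and with $p=\nu\nabla\rho-f(\rho)$ in place of $q$.

Let $\|\cdot\|_\Sigma$ be the $L^2$-norm on $\Sigma=(0,T)\times\partial Q_d$. On the face $\{x_i=0\}$ write $[v](x)=v(x+e_i)-v(x)$, and set $\ell_T(v)=\sum_i\int_0^T\int_{\{x_i=0\}}|[v]|^2\,dS\,dt$. The periodicity defect is $\ca{D}=(1+\nu)LS$, where
\begin{align*}
 L&=\ell_T^{1/2}(u)+\ell_T^{1/2}(\nabla u)+\ell_T^{1/2}(r)+\ell_T^{1/2}(\log u)+\ell_T^{1/2}(\log(1-u)),\\
 S&=\|u\|_{L^2_TH^2}+\|\rho\|_{L^2_TH^2}+\|r\|_\Sigma+\|\log u\|_{L^2_TH^1}+\|\log(1-u)\|_{L^2_TH^1}.
\end{align*}

\begin{theorem}\label{thm:heat-cube}
Assume (A1) and (A2). There is $\kappa=\kappa(d,\delta)$ such that, for all $t\in[0,T]$ and all $g\in L^2$ satisfying \eqref{eq:weak-cube},
\begin{align}\label{eq:energy-cube}
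 \ca{E}_U(t)\le\ca{I}_0+\frac1{2\nu}\int_0^t\!\!\int_{Q_d}|J|_U^2\,dx\,ds+\kappa\ca{D},
 \qquad J=\big(f(u)+\Phi(u)^{1/2}g,\ f(\rho)\big).
\end{align}
In particular, for the heat equation, $\ca{E}_U(t)\le\ca{I}_0+\nu^{-1}I_{\dyn}(u)+\kappa\ca{D}$.
\end{theorem}
\begin{proof}
Put $\lambda(a)=\log\frac a{1-a}$ and $\psi=\lambda(u)-\lambda(\rho)$, so that $Dh(U)=(\psi,(\rho-u)/\Phi(\rho))$. On the cube, the computation \eqref{eq:computation} acquires one boundary term and gives
\begin{align}\label{eq:with-boundary}
 \ca{E}_U(t)\le\ca{I}_0+\frac1{2\nu}\int_0^t\!\!\int_{Q_d}|J|_U^2+\int_0^t\!\!\int_{\partial Q_d}V\cdot\vec n,
 \qquad V=\psi\,q+\frac{\rho-u}{\Phi(\rho)}\,p .
\end{align}
For a smooth network with values in $(0,1)$ no approximation is needed. The remaining cases allowed by (A2) are checked in Appendix~\ref{sec:limit}.

We pair opposite faces. Since $\rho$ and $p$ are periodic,
\[
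 [V]=[q]\,\psi(x)+[\psi]\,q(x+e_i)-[u]\,\frac{p(x)}{\Phi(\rho(x))} .
\]
By Cauchy--Schwarz, the boundary term is therefore at most
\[
 \ell_T^{1/2}(q)\,\|\psi\|_\Sigma+\ell_T^{1/2}(\psi)\,\|q\|_\Sigma+\ell_T^{1/2}(u)\,\|p/\Phi(\rho)\|_\Sigma .
\]
Here $\ell_T^{1/2}(\psi)$ and $\ell_T^{1/2}(u)$ are at most $L$, and $\ell_T^{1/2}(q)\le(1+\nu)L$ because $f$ is $1$-Lipschitz on $[0,1]$. Moreover $|f(a)|\le a$ and $|\lambda(\rho)|\le\delta^{-2}\rho$, so the trace theorem gives
\[
 \|\psi\|_\Sigma\le C(d,\delta)\,S,\qquad \|q\|_\Sigma+\|p/\Phi(\rho)\|_\Sigma\le C(d,\delta)(1+\nu)\,S .
\]
This proves \eqref{eq:energy-cube}. If $f=0$, then $|J|_U^2=|g|^2$ by \eqref{eq:two-values}, and we minimize over $g$.
\end{proof}

\begin{remark}
This contains \cite[Theorem 4.2]{CG}. Up to a constant, the defect there is our $\ca{D}$, except that $r$ is measured on $(0,T)\times Q_d$ in the statement and on $\Sigma$ in the proof. The constant in \cite{CG} may depend on the network, so it absorbs the ratio of the two versions of $S$, both of which are positive and finite.
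\end{remark}

Each bound on $\ca{E}_U$ in this section also controls the error in the classical energy norm.

\begin{corollary}\label{cor:L2}
For a pair of periodic profiles, and also under (A1) and (A2),
\[
 2\|u(t)-\rho(t)\|_{L^2}^2+\frac\nu2\int_0^t\|\nabla(u-\rho)\|_{L^2}^2\,ds\le\ca{E}_U(t).
\]
\end{corollary}
\begin{proof}
Both $h$ and $\partial_ah$ vanish at $a=b$, and $\partial_a^2h=1/\Phi(a)\ge4$. This gives Pinsker's inequality $h(a,b)\ge2(a-b)^2$. Next, write \eqref{eq:hessian} as $a|X|^2+(1-a)|Y|^2$. Then $\xi-\eta=a\,bX+(1-a)(1-b)Y$, and convexity gives $|\xi-\eta|^2\le|(\xi,\eta)|_{(a,b)}^2$.
\end{proof}

\subsection{Viscous Burgers' equation}

Let $d=1$ and consider the hydrodynamic limit of the weakly asymmetric exclusion process,
\begin{align}\label{eq:burgers}
 \partial_t\rho=\nu\partial_{xx}\rho-\partial_x\Phi(\rho).
\end{align}
In this subsection $\ca{I}_{\dyn}$ is defined as in \eqref{eq:rate}, with the constraint $\partial_tu=\nu\partial_{xx}u-\partial_x(\Phi(u)+j)$, where $j=\Phi(u)^{1/2}g$. The pair $U$ still solves \eqref{eq:system}, now with $J=(\Phi(u)+j,\Phi(\rho))$. By \eqref{eq:hessian},
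\begin{align}\label{eq:pythagoras}
 |J|_U^2=u\Big(\frac ju-(u-\rho)\Big)^2+(1-u)\Big(\frac j{1-u}+(u-\rho)\Big)^2=g^2+(u-\rho)^2 .
\end{align}
Thus control and transport are orthogonal in the Hessian metric.

\begin{theorem}\label{thm:burgers}
Let $u$ and $\rho$ be periodic profiles, and let $\rho$ solve \eqref{eq:burgers}. Then, for all $t\in[0,T]$,
\[
 \ca{E}_U(t)\le e^{t/(4\nu)}\big(\ca{I}_0+\nu^{-1}\ca{I}_{\dyn}(u)\big).
\]
\end{theorem}
\begin{proof}
We may assume that the right-hand side is finite. Mollify as in the proof of Theorem~\ref{thm:heat}. The triangle inequality and \eqref{eq:hessian} give
\begin{align}\label{eq:majorant}
 |(\xi,\eta)|_{(a,b)}\le\Phi(a)^{-1/2}|\xi|+\Phi(b)^{-1}|\eta| .
\end{align}
Apply \eqref{eq:jensen} with $\tilde g=g+\Phi(u)^{1/2}$ in place of $g$, and use $P_\eps\Phi(\rho)\le\Phi(\rho_\eps)$. This gives $|J_\eps|_{U_\eps}^2\le2P_\eps|\tilde g|^2+2$. The majorant converges in $L^1$, so the flux term in \eqref{eq:energy} passes to the limit along a sequence for which $(U_\eps,J_\eps)\to(U,J)$ almost everywhere. The other two terms are treated as before. Inserting \eqref{eq:pythagoras} and minimizing over $g$, we find
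\begin{align}\label{eq:Z}
 \ca{E}_U(t)\le Z(t):=\ca{I}_0+\nu^{-1}\ca{I}_{\dyn}(u)+\frac1{2\nu}\int_0^t\|u-\rho\|_{L^2}^2\,ds .
\end{align}
By Corollary~\ref{cor:L2}, $Z'\le\ca{E}_U/(4\nu)\le Z/(4\nu)$. Hence $Z(t)\le e^{t/(4\nu)}Z(0)$.
\end{proof}

This bound is linear in the loss, whereas that of \cite[Theorem 4.5]{CG} contains $\ca{I}_0^{1/2}$ and has twice the exponential rate. Appendix~\ref{sec:constants} derives the latter bound, with its exact constants, from \eqref{eq:Z}.

\begin{theorem}\label{thm:burgers-cube}
Assume (A1) and (A2) with $d=1$ and $f=\Phi$. Then, for all $t\in[0,T]$ and with $\kappa=\kappa(\delta)$,
\[
 \ca{E}_U(t)\le e^{t/(4\nu)}\big(\ca{I}_0+\nu^{-1}I_{\dyn}(u)+\kappa\ca{D}\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:energy-cube} and \eqref{eq:pythagoras}, inequality \eqref{eq:Z} holds with $\nu^{-1}I_{\dyn}(u)+\kappa\ca{D}$ in place of $\nu^{-1}\ca{I}_{\dyn}(u)$. Again $Z'\le Z/(4\nu)$.
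\end{proof}

\section{Conclusions}

The entropy estimates for THINNs follow from the single inequality \eqref{eq:computation}. The loss enters because the mobility of the exclusion process satisfies $\Phi\,\partial_a^2h=1$, which makes the cost of a control equal to the squared Hessian length of its flux. Passing from the heat equation to Burgers' equation changes only that flux, and giving up periodicity adds only one boundary integral. As in \cite{CG}, the estimates concern the exact loss and do not include quadrature errors.

\appendix
\section{Appendix}

Nothing in this appendix is used for Theorem~\ref{thm:heat}. Section~\ref{sec:limit} completes the proof of Theorem~\ref{thm:heat-cube} for degenerate networks. Sections~\ref{sec:constants} and~\ref{sec:example} compare our Burgers estimates with the statements in \cite{CG}.

\subsection{Approximation on the cube}\label{sec:limit}

We prove \eqref{eq:with-boundary} under (A1) and (A2) alone. Put $W=J-\nu\nabla U$ and $N=(q\cdot\vec n,\,p\cdot\vec n)$.

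Suppose first that $U$ takes values in a compact square $K\subset(0,1)^2$. Reflect $U$ evenly and $W,N$ oddly across $t=0$ and $t=T$, and mollify in time. The mollified functions satisfy the same linear weak formulation, so the ordinary chain rule gives for them
\[
 \int_{Q_d}h(U(t))-\int_{Q_d}h(U(0))=\int_0^t\!\!\int_{Q_d}\langle W,\nabla U\rangle_U+\int_0^t\!\!\int_{\partial Q_d}Dh(U)\cdot N .
\]
The mollifications of $U$ converge in $C([0,T];L^2)\cap L^2_TH^1$, those of $W$ and $N$ converge in $L^2$, and $h$ is smooth near $K$. Hence the identity holds for $U$ itself, and Young's inequality gives \eqref{eq:with-boundary}.

In general, apply this to $U^\eps=(1-\eps)U+\eps(\frac12,\frac12)$, whose fluxes are $(1-\eps)J$ and $(1-\eps)N$. Since traces commute with Lipschitz maps, (A2) implies that $0<u<1$ almost everywhere, both in the interior and on $\Sigma$, and that $\lambda(u)\in L^2(\Sigma)$. Moving towards $\frac12$ increases $\Phi$ and decreases $|\lambda|$. With \eqref{eq:majorant} we obtain
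\[
 |J|_{U^\eps}\le|g|+2,\qquad |Dh(U^\eps)|\le|\lambda(u)|+C(\delta).
\]
Also, $h$ extends continuously to $[0,1]\times[\delta,1-\delta]$. As $\eps\to0$, the right-hand side of \eqref{eq:with-boundary} therefore converges by dominated convergence, and Fatou's lemma applies on the left.

\subsection{The constants in the Burgers estimate}\label{sec:constants}

The Lipschitz constant of $\Phi$ on $[0,1]$ is $1$. With $C=e^{T/(2\nu)}$, the bound in \cite[Theorem 4.5]{CG} thus reads
\begin{align}\label{eq:CG-burgers}
 \ca{E}_U(t)\le\ca{I}_0+C\,\ca{I}_0^{1/2}+\Big(1+\frac C{2\nu}\Big)\nu^{-1}\ca{I}_{\dyn}(u).
\end{align}
We check it under the hypotheses of Theorem~\ref{thm:burgers}, assuming that the loss is finite.

If $\ca{I}_0\ge1$, the last term in \eqref{eq:Z} is at most $T/(2\nu)\le C\ca{I}_0^{1/2}$, which suffices.

If $\ca{I}_0<1$ and $\nu\le2$, use Theorem~\ref{thm:burgers} together with $C^{1/2}\ca{I}_0\le C\ca{I}_0^{1/2}$ and $C^{1/2}\le1+C/4\le1+C/(2\nu)$.

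If $\ca{I}_0<1$ and $\nu>2$, note that the mean $m$ of $u-\rho$ is conserved and satisfies $2m^2\le\ca{I}_0$. Poincar\'e's inequality and Corollary~\ref{cor:L2} bound the last term in \eqref{eq:Z} by $\frac T{4\nu}\ca{I}_0+(2\pi\nu)^{-2}\ca{E}_U(t)$. Absorbing the second summand gives
\[
 \ca{E}_U(t)\le\Big(1+\frac1{2\nu}\Big)\Big(\Big(1+\frac T{4\nu}\Big)\ca{I}_0+\nu^{-1}\ca{I}_{\dyn}(u)\Big).
\]
The coefficient of $\ca{I}_0$ is at most $2+T/(2\nu)\le1+C$, and \eqref{eq:CG-burgers} follows.

In the setting of Theorem~\ref{thm:burgers-cube}, the same distinction between $\ca{I}_0\ge1$ and $\ca{I}_0<1$ yields
\[
 \ca{E}_U(t)\le\ca{I}_0+C\,\ca{I}_0^{1/2}+C^{1/2}\big(\nu^{-1}I_{\dyn}(u)+\kappa\ca{D}\big).
\]
This is \cite[Theorem 4.6]{CG}, apart from the factor $C^{1/2}$ in front of $I_{\dyn}$.

\subsection{A displaced shock}\label{sec:example}

When $\ca{I}_0=\ca{D}=0$, the statement of \cite[Theorem 4.6]{CG} reduces to
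\begin{align}\label{eq:false}
 \ca{E}_U(T)\le\nu^{-1}\inf\|g\|_{L^2}^2 .
\end{align}
We show that this fails for small $\nu$ within the class of smooth potentials $w$ admitted in \cite[Section 3.1]{CG}.

Let $T=5$ and $\nu\le1$, and let $\rho$ be the smooth solution of \eqref{eq:burgers} with $\rho(0,x)=\frac12+\frac14\sin2\pi x$. Put $u(t,x)=\rho(t,x-ct)$. The equations $\partial_xw=-u$ and $\partial_tw=cu+\Phi(u)-\nu\partial_xu$ are compatible, and they define a smooth potential with $r=cu$. Hence $\ca{I}_0=\ca{D}=0$. The control $g=cu\,\Phi(u)^{-1/2}$ is admissible, and $g^2\le3c^2$ because $\frac14\le u\le\frac34$. Suppose that \eqref{eq:false} holds for all $c$. Applying Corollary~\ref{cor:L2}, dividing by $c^2$ and letting $c\to0$, we get
\begin{align}\label{eq:upper}
 \int_0^Tt^2\,\|\partial_{xx}\rho\|_{L^2}^2\,dt\le6T\nu^{-2}.
\end{align}

Now let $z=\partial_x\rho$ and $e(t)=\|\rho(t)-\frac12\|_{L^2}^2$, so that $e(0)=\frac1{32}$ and $e'=-2\nu\|z\|_{L^2}^2$. Equation \eqref{eq:burgers} is an $L^1$-contraction, so $\|z\|_{L^1}\le1$ and $\|\partial_t\rho\|_{L^1}$ is bounded uniformly in $\nu\le1$. Consequently $e(t_0)\ge\frac1{50}$ for some $t_0\in(0,1)$ independent of $\nu$.

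The maximum principle for $\partial_tz+(1-2\rho)\partial_xz=\nu\partial_{xx}z+2z^2$ gives Oleinik's bound $z\ge-1/(2t)$. Since $\rho$ has mean $\frac12$, it follows that $|\rho(T)-\frac12|\le\frac1{10}$ and $e(T)\le\frac1{100}$. Thus $\int_{t_0}^T\|z\|_{L^2}^2\,dt\ge(200\nu)^{-1}$.

Finally, $z$ has mean zero, so $\|z\|_{L^2}^4\le\|z\|_{L^1}^2\|z\|_{L^\infty}^2\le2\|z\|_{L^2}\|\partial_xz\|_{L^2}$. With Jensen's inequality we conclude that
\[
 \int_{t_0}^T\|\partial_{xx}\rho\|_{L^2}^2\,dt\ge\frac14\int_{t_0}^T\|z\|_{L^2}^6\,dt\ge\frac1{4T^2(200\nu)^3},
\]
which contradicts \eqref{eq:upper} for small $\nu$.

\end{document}
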